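# How Many Reference Distributions Does It Take to Repair Shapley Values?

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Marques-Silva showed that Shapley values can give the highest importance to an irrelevant feature, one that occurs in no irreducible rule-based explanation. Their counterexamples use the uniform distribution as reference. This leaves open whether a reference distribution tailored to the classifier removes the problem. This paper answers the question for Boolean classifiers when each instance may pick its best reference from a list. For interventional Shapley values, exponentially long lists fail. For $\log_2 n\le k\le n/C$, with $C$ an absolute constant, we construct a classifier on $n$ features that defeats every list of $2^k$ references. On all but a $Ck/n$ fraction of the instances, every reference in the list ranks $2k$ irrelevant features above all the relevant ones. We also show that giving zero to every irrelevant feature takes $2^{n/2+o(n)}$ interventional references in the worst case. For conditional Shapley values, two references always suffice, one per predicted class. They rank every relevant feature above every irrelevant one, and make the irrelevant scores arbitrarily small. Each is obtained by making the predicted class extremely rare, which is unavoidable for small irrelevant scores already for the majority of three bits.

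## 1 Introduction

Shapley values [18] underlie some of the most common methods for attributing a prediction to input features [15, 20]. To compute them, one must say how the features outside a coalition are filled in. This takes a *reference distribution*, from which the missing values are drawn either unconditionally (*interventional* scores) or conditionally on the fixed features (*conditional* scores). Both choices are known to affect the result [5, 11, 16, 21].

Logic-based explainability needs no distribution. It calls a feature *relevant* for a prediction if the feature occurs in some irreducible set of features that forces that prediction. Huang and Marques-Silva [7, 8] exhibited Boolean classifiers for which Shapley values contradict relevancy in five ways. In the most serious one, an irrelevant feature is ranked first. Later work attributes these failures to the use of expected values, and replaces expected values with a logic-based game [13, 14].

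However, the counterexamples are built after the reference has been fixed, and so are the general impossibility theorems of [3, 4]. In practice the order is reversed. The classifier is given first, and the analyst then chooses a reference, often a different one for each class or group of instances [1, 16]. Thus, one can reply to each counterexample that it used the wrong reference.

This paper determines how far that reply goes. The analyst sees the whole classifier, draws up a list of arbitrary distributions, and explains each instance with the most favorable one. We ask how long the list must be. For Boolean classifiers on $n$ features, the results are as follows.

1. **Interventional scores resist exponentially many references** (Theorem 1). For $\log_2 n\le k\le n/C$, one classifier defeats every list of $2^k$ references on all but a $Ck/n$ fraction of its instances. Irrelevant features take both the highest and the lowest signed scores, so reading the signs does not help. The constant $C$ is large, and the result is asymptotic.
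2. **For zero scores the exponent is $1/2$** (Theorem 2). If the only requirement is that irrelevant features get zero, then $2^{n/2+o(n)}$ interventional references are sufficient, and in the worst case necessary.
3. **Conditional scores are repaired by two references** (Theorem 3). Making the predicted class rare enough puts all relevant features above all irrelevant ones, at every instance of that class. In the limit, and up to sign, one obtains the logic-based score of [13, 14].
4. **This repair is forced in a simple case** (Theorem 4). For the majority of three bits, irrelevant conditional scores can be negligible throughout a class only if that class is rare.

Interventional scores are often described as the variant that is true to the model [5]. When truth to the model is measured by relevancy, and the reference may be chosen, the conditional variant is exponentially cheaper to repair.

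**Organization.** Section 2 fixes notation and discusses earlier work. Section 3 defines what counts as a repair and gives examples. Section 4 states the results with the ideas behind their proofs, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries

**Boolean classifiers.** Let $\mathbb B=\{0,1\}$ and let $\mathcal F=\{1,\dots,n\}$ be the set of features. A classifier is a non-constant function $\kappa:\mathbb B^n\to\mathbb B$. An instance is a point $\mathbf v\in\mathbb B^n$, and its prediction is $c=\kappa(\mathbf v)$. We write $\mathrm{par}(\mathbf z)$ for the parity of a bit vector $\mathbf z$. Logarithms are in base 2.

**Shapley values for explainability.** For a game $\phi:2^{\mathcal F}\to\mathbb R$, the Shapley value, or *score*, of feature $i$ is

$$\mathsf{Sv}(i)=\sum_{\mathcal S\subseteq\mathcal F\setminus\{i\}}\frac{|\mathcal S|!\,(n-|\mathcal S|-1)!}{n!}\,\big(\phi(\mathcal S\cup\{i\})-\phi(\mathcal S)\big).\tag{1}$$

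The weights in (1) add up to 1, and each is at least $1/(n2^{n-1})$.

A *reference* is any probability distribution $\mu$ on $\mathbb B^n$. Its features need not be independent. Given $\kappa$ and $\mathbf v$, it defines two games:

$$\phi^{\mathrm{int}}(\mathcal S)=\mathbf E_{\mathbf b\sim\mu}\big[\kappa(\mathbf v_{\mathcal S},\mathbf b_{\mathcal F\setminus\mathcal S})\big],\qquad \phi^{\mathrm{cond}}(\mathcal S)=\mathbf E_{\mathbf x\sim\mu}\big[\kappa(\mathbf x)\mid \mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}\big].$$

Their scores are written $\mathsf{Sv}^{\mathrm{int}}_\mu(i)$ and $\mathsf{Sv}^{\mathrm{cond}}_\mu(i)$. For conditional scores we always require $\mu$ to have full support. In both cases the scores add up to $c-\mathbf E_\mu[\kappa]$. The two games coincide for product distributions, and in particular for the uniform distribution used in [8].

A reference concentrated on one point $\mathbf b$ is a *baseline*, and its interventional scores are written $\mathsf{Sv}_{\mathbf b}(i)$. By linearity [16],

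$$\mathsf{Sv}^{\mathrm{int}}_\mu(i)=\mathbf E_{\mathbf b\sim\mu}[\mathsf{Sv}_{\mathbf b}(i)].\tag{2}$$

**Logic-based explanations.** A set $\mathcal X\subseteq\mathcal F$ is a *weak abductive explanation* (weak AXp) for $\mathbf v$ if $\kappa(\mathbf x)=c$ whenever $\mathbf x_{\mathcal X}=\mathbf v_{\mathcal X}$. An *AXp* is a subset-minimal weak AXp [10]. With Boolean features, a *contrastive explanation* (CXp) is a subset-minimal set of features whose flipping changes the prediction.

**Feature (ir)relevancy.** A feature is *relevant* for $\mathbf v$ if it belongs to some AXp, and *irrelevant* otherwise. Using CXps instead gives the same notion [9].

The *corrected score* $\mathsf{Sv}_a$ of Létoffé, Huang and Marques-Silva [13, 14] is the Shapley value of the game $\phi_a$ that equals 1 on weak AXps and 0 elsewhere. It is positive on relevant features and zero on irrelevant ones.

**Related work.** Conflicts between Shapley values and relevancy were found by enumeration in [7]. They were extended to arbitrarily many features in [8], and to Lipschitz regression models in [12]. These constructions use a uniform reference and certify a failure at a designated instance.

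Two impossibility theorems cover more general references. Bilodeau et al. [4] show that, for rich enough model classes, complete and linear attributions do not reveal counterfactual behavior. Arenas, Rodriguez-Reveco and Schild [3] show that no score that is linear in the classifier vanishes exactly on the irrelevant features. In both, the attribution method is fixed while the model varies. A reference chosen for the classifier makes the scores nonlinear in the classifier, so these theorems do not apply to it. Theorems 1 and 2 do apply, and their lower bounds hold on almost all instances.

On the positive side, Albini et al. [1, 2] use counterfactuals of the instance as its reference. This gives a repair with one reference per instance (Example 2).

Our constructions borrow three ideas. Interventional scores depend on the model far from the instance, which was exploited in [4, 19]. Parity is used to obtain a unique AXp in [3, Example 1]. Finally, our basic gadget is the three-bit multiplexer that appears as $\kappa_{I3}$ in [8].

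## 3 Relating Reference Distributions with Feature Relevancy

**Issues with Shapley values.** We use the issues identified in [8].

- **I1.** Some irrelevant feature has a nonzero score.
- **I2.** Some irrelevant feature has a larger absolute score than some relevant feature.
- **I3.** Some relevant feature has score zero.
- **I4.** Both I1 and I3 occur.
- **I5.** The largest absolute score is attained only by irrelevant features.

The version of I5 in [8] also asks that the maximizer be unique. We allow ties among irrelevant features.

**What counts as a repair.** Fix one of the two variants of the score. A reference $\mu$ *separates* at $\mathbf v$ if every relevant feature has a nonzero score that is larger, in absolute value, than the score of every irrelevant feature. Separation excludes I2–I5.

The reference is *$\varepsilon$-sound* at $\mathbf v$ if

$$\sum_{i\text{ irrelevant}}|\mathsf{Sv}_\mu(i)|\ \le\ \varepsilon\,\big|c-\mathbf E_\mu[\kappa]\big|.$$

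That is, irrelevant features get at most an $\varepsilon$ share of the amount being distributed. Being 0-sound is the same as avoiding I1.

A list of references achieves one of these properties if, for every instance, some member of the list has the property at that instance. The list may depend on $\kappa$ in any way.

**Examples.** The following examples show that the choice of reference can remove the issues.

**Example 1.** Let $\kappa$ be monotone and let $c=1$. For the all-zero baseline, $\phi^{\mathrm{int}}(\mathcal S)=1$ exactly when $\mathcal S$ is a weak AXp, so the scores equal $\mathsf{Sv}_a$. The all-one baseline gives $-\mathsf{Sv}_a$ when $c=0$. Hence two baselines remove all five issues for monotone classifiers.

**Example 2** (cf. [2, Theorem 4.2]). Let $\mathbf b$ be obtained from $\mathbf v$ by flipping a CXp $\mathcal Y$. Then $\mathsf{Sv}_{\mathbf b}$ equals $(2c-1)/|\mathcal Y|$ on $\mathcal Y$, and zero elsewhere. The uniform distribution on these points therefore removes all five issues at $\mathbf v$. Hence $2^n$ interventional references suffice for every classifier.

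**Example 3.** The classifier $\kappa_{I5}$ of [8] equals 1 when $x_4=1$ and exactly one of $x_1,x_2,x_3$ is 0. At $\mathbf v=(1,1,1,1)$ the prediction is 0, and only feature 4 is irrelevant. Under the uniform reference, features 1–3 score $-0.120$ and feature 4 scores $0.172$. Now multiply the weight of each point of class 0 by $1/100$. The conditional scores become $-0.325$ and $0.016$, so this reference separates.

## 4 Bounding the Number of Reference Distributions

The main result shows that, for general classifiers, the exponential number of references in Example 2 cannot be avoided. Instances are drawn from a distribution $P$, which may be the uniform one.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $k\ge\log n$ be an integer, and let $\lambda\ge1$ satisfy $C\lambda k\le n$. Let $P$ be a distribution on $\mathbb B^n$ that gives each point probability at most $2^{k-n}$.*

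*Then there is a classifier $\kappa$, computed by an ordered binary decision diagram of size $O(n^2)$, such that the following holds for every list $\mathcal L$ of at most $2^k$ references. With probability at least $1-C\lambda k/n$ over $\mathbf v\sim P$, every $\mu\in\mathcal L$ gives*

- *at least $k$ irrelevant features an interventional score above $\lambda M_\mu$, and*
- *at least $k$ irrelevant features an interventional score below $-\lambda M_\mu$,*

*where $M_\mu=\max\{|\mathsf{Sv}^{\mathrm{int}}_\mu(j)|: j\text{ relevant for }\mathbf v\}$.*

*Proof idea.* The classifier is the parity of a large set of *counter* features, except when three modular counts of those features take prescribed values. In that rare case it outputs one of $\Theta(k)$ multiplexers, selected by a hash of further features. At a typical instance, only the counter features are relevant.

A baseline score is an average along a random path from the baseline to the instance. Wherever the baseline lies, a typical instance is far from it, so the counts and the hash are almost uniform along most of the path. Each counter feature then scores $O(1/n)$, whereas each multiplexer contributes its own scores scaled by $\Theta(\lambda/n)$.

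Finally, under any reference, a multiplexer has an input with a score of at least $1/8$, and an input with a score of at most $-1/8$. An instance avoids most of these inputs only with exponentially small probability, which pays for a union bound over the list. ∎

Taking $k=\lceil\log n\rceil$ gives one classifier that exhibits I5 on a $1-O(\log n/n)$ fraction of its instances under *every* interventional reference. The theorem also covers conditional scores under product distributions. The same proof applies to interventional Banzhaf values.

For issue I1, we can determine the exponent.

**Theorem 2.** *For interventional scores:*

1. *Every classifier has a list of at most $\lceil n2^{n/2}\rceil$ baselines that achieves 0-soundness.*
2. *For all large $n$ there is a classifier with the following property. If $0\le\varepsilon\le2^{-7\log^2n}$, then any list of at most $2^{n/2-7\log^2n}$ references contains an $\varepsilon$-sound member for at most a $2/n$ fraction of the instances.*

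*Proof idea.* A baseline is 0-sound if it agrees with $\mathbf v$ on all the relevant features, or on all the irrelevant ones. One of these sets has at most $n/2$ elements, so random baselines cover all instances.

For the lower bound, we make the classifier monotone in the half of the features that are usually irrelevant. Their scores then cannot cancel between baselines. A sparse random labeling ensures that the two kinds of baselines above are essentially the only sound ones. ∎

Part 1 does not exclude I3, and its scores may even all be zero. Part 2 shows that this weak requirement already costs $2^{n/2-o(n)}$ references.

We now turn to conditional scores. Let $\nu$ be any distribution with full support, and let $\nu_{\min}$ be its smallest probability. For a class $c$ and $\eta\in(0,1]$, define $\nu_{c,\eta}$ by multiplying the weight of every point of class $c$ by $\eta$ and normalizing. The distribution within each class is unchanged.

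**Theorem 3.** *For every classifier, every instance with prediction $c$, and every feature $i$,*

$$\big|\mathsf{Sv}^{\mathrm{cond}}_{\nu_{c,\eta}}(i)-(2c-1)\,\mathsf{Sv}_a(i)\big|\le\eta/\nu_{\min}.$$

*If $0<\varepsilon\le1$ and $\eta\le\varepsilon\,\nu_{\min}/(n2^{n+1})$, then $\nu_{c,\eta}$ separates and is $\varepsilon$-sound at every instance with prediction $c$.*

*Proof idea.* If $\mathcal S$ is a weak AXp, then fixing it leaves only points of class $c$. Otherwise some point of the other class remains, and it outweighs all the points of class $c$ together. So the conditional probability of class $c$ approximates $\phi_a$. ∎

Thus the corrected score, which was introduced to replace expected values, is up to sign a limit of scores defined by expected values.

Example 2 and Theorems 1–3 give the following comparison. The lower bound for separation is Theorem 1 with $P$ uniform, $\lambda=1$ and $k=\lfloor n/(2C)\rfloor$.

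**Corollary.** *In the worst case over classifiers on $n$ features, the shortest list has the following length.*

| Property to be achieved | Interventional | Conditional |
|---|---|---|
| Separation | $2^{\Theta(n)}$ | at most 2 |
| $\varepsilon$-soundness, $0<\varepsilon\le2^{-7\log^2n}$ | $2^{n/2+o(n)}$ | at most 2 |

The references of Theorem 3 make the prediction being explained very unlikely. In general, soundness requires this.

**Theorem 4.** *Let $\kappa$ be the majority of three bits. If a reference $\mu$ is $\varepsilon$-sound, for conditional scores, at every instance with prediction $c$, then $\mu(\kappa=c)\le9\varepsilon$. In particular, for $\varepsilon<1/18$ no single reference achieves $\varepsilon$-soundness.*

*Proof idea.* A feature that disagrees with the other two is irrelevant, and its score bounds its covariance with $\kappa$. The three covariances add up to at least the variance of $\kappa$. ∎

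## 5 Conclusions

For interventional Shapley values, the conflict with relevancy cannot be blamed on the uniform reference. There are Boolean classifiers with small decision diagrams for which a reference needs $\Omega(n)$ bits of information about the instance to rank a relevant feature first even half of the time.

For conditional Shapley values, one bit suffices, namely the prediction. That repair uses references that can be far from the data distribution, and it does not make the scores easier to compute.

We leave two questions open. The first is whether the rate $k/n$ in Theorem 1 is optimal. The second is whether every classifier has a single conditional reference that avoids I5 at all instances. Theorem 4 rules out a single reference for soundness, but says nothing about rankings.

## References

[1] E. Albini, J. Long, D. Dervovic, D. Magazzeni. Counterfactual Shapley additive explanations. *FAccT*, 2022.

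[2] E. Albini, S. Sharma, S. Mishra, D. Dervovic, D. Magazzeni. On the connection between game-theoretic feature attributions and counterfactual explanations. *AIES*, 2023.

[3] M. Arenas, R. Rodriguez-Reveco, M. A. Schild. A spectral theory of explanations: connecting SHAP values with formal explanations. arXiv:2612.40833.

[4] B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.

[5] H. Chen, J. D. Janizek, S. Lundberg, S.-I. Lee. True to the model or true to the data? arXiv:2006.16234.

[6] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[7] X. Huang, J. Marques-Silva. The inadequacy of Shapley values for explainability. arXiv:2302.08160.

[8] X. Huang, J. Marques-Silva. A refutation of Shapley values for explainability. arXiv:2309.03041.

[9] A. Ignatiev, N. Narodytska, N. Asher, J. Marques-Silva. From contrastive to abductive explanations and back again. *AIxIA*, 2020.

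[10] A. Ignatiev, N. Narodytska, J. Marques-Silva. Abduction-based explanations for machine learning models. *AAAI*, 2019.

[11] D. Janzing, L. Minorics, P. Blöbaum. Feature relevance quantification in explainable AI: a causal problem. *AISTATS*, 2020.

[12] O. Létoffé, X. Huang, J. Marques-Silva. SHAP scores fail pervasively even when Lipschitz succeeds. arXiv:2412.13866.

[13] O. Létoffé, X. Huang, J. Marques-Silva. Towards trustable SHAP scores. *AAAI*, 2025.

[14] O. Létoffé, X. Huang, J. Marques-Silva. Towards rigorous explainability by feature attribution. arXiv:2604.15898.

[15] S. M. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

[16] L. Merrick, A. Taly. The explanation game: explaining machine learning models using Shapley values. *CD-MAKE*, 2020.

[17] G. Owen. Multilinear extensions of games. *Management Science*, 1972.

[18] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.

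[19] D. Slack, S. Hilgard, E. Jia, S. Singh, H. Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. *AIES*, 2020.

[20] E. Štrumbelj, I. Kononenko. An efficient explanation of individual classifications using game theory. *JMLR*, 2010.

[21] M. Sundararajan, A. Najmi. The many Shapley values for model explanation. *ICML*, 2020.

## A Detailed Proofs

### A.1 Basic tools

Fix an instance $\mathbf v$ and a baseline $\mathbf b$. For $t\in[0,1]$, let $X^t$ have independent coordinates, with $X^t_j=v_j$ with probability $t$ and $X^t_j=b_j$ otherwise. For $h:\mathbb B^n\to\mathbb C$, put

$$\mathbf E_th=\mathbf E[h(X^t)],\qquad \partial_ih(t)=\mathbf E\big[h(X^t_{i\leftarrow v_i})-h(X^t_{i\leftarrow b_i})\big],$$

where the subscript overwrites coordinate $i$. The weight of $\mathcal S$ in (1) equals $\int_0^1t^{|\mathcal S|}(1-t)^{n-1-|\mathcal S|}\,dt$. This gives Owen's formula [17]:

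$$\mathsf{Sv}_{\mathbf b}(i)=\int_0^1\partial_i\kappa(t)\,dt.\tag{3}$$

In particular, $|\mathsf{Sv}_{\mathbf b}(i)|\le1$.

**Lemma 1.** *Let $\mathcal Z\subseteq\mathcal F$. Suppose that $\kappa(\mathbf x)=\mathrm{par}(\mathbf x_{\mathcal Z})$ whenever $\mathbf x_{\mathcal Z}$ differs from $\mathbf v_{\mathcal Z}$ in at most one position. Then $\mathcal Z$ is the only AXp for $\mathbf v$.*

*Proof.* The set $\mathcal Z$ is a weak AXp. Flipping any single feature of $\mathcal Z$ changes the prediction, so every weak AXp contains $\mathcal Z$. ∎

Let $\mathrm{mux}(x_1,x_2,x_3)=(1-x_3)x_1+x_3x_2$.

**Lemma 2.** *For every reference on $\mathbb B^3$, the classifier $\mathrm{mux}$ has an instance at which some interventional score is at least $1/8$. It also has an instance at which some interventional score is at most $-1/8$.*

*Proof.* By (3),

$$\begin{aligned}2\,\mathsf{Sv}_{\mathbf b}(1)&=(v_1-b_1)(2-v_3-b_3),\\ 2\,\mathsf{Sv}_{\mathbf b}(2)&=(v_2-b_2)(v_3+b_3),\\ 2\,\mathsf{Sv}_{\mathbf b}(3)&=(v_3-b_3)(v_2+b_2-v_1-b_1).\end{aligned}$$

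Add the scores of features 2 and 3 at $(0,1,1)$ to those of features 1 and 3 at $(1,0,0)$. Twice this sum is

$$(1-b_2)(1+b_3)+(1-b_3)(1+b_2-b_1)+(1-b_1)(2-b_3)+b_3(1+b_1-b_2).$$

This equals $4-3b_1$ if $b_3=0$, and $4-3b_2$ if $b_3=1$. So the four scores add up to at least $1/2$ for every baseline, and by (2) for every reference. One of them is therefore at least $1/8$.

Complementing the first two coordinates of both the instance and the reference turns the game $\phi$ into $1-\phi$, and so negates all scores. The first claim, applied to the complemented reference, gives the second. ∎

### A.2 Proof of Theorem 1

We take $C=10^9$ and make no attempt to optimize it.

**Parameters.** Let $N$ and $m$ be the powers of two with

$$n/14<N\le n/7,\qquad 256k\le m<512k.$$

Since $Ck\le n$, we have $m\le N$, and so $m$ divides $N$. Put $\delta_0=2400\lambda m/N$. Then

$$\delta_0<1.75\cdot10^7\,\lambda k/n<1/8.$$

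Let $q\ge2$ be the largest power of two with $q^{-3}\ge\delta_0$, and put $\delta=q^{-3}$. Thus $\delta_0\le\delta<8\delta_0$.

**The classifier.** Let $\Gamma=\mathbb F_2^{\log m}$, so that $|\Gamma|=m$. There are three kinds of features.

- *Data features.* There is one triple $\mathbf u^\alpha\in\mathbb B^3$ for each $\alpha\in\Gamma$.
- *Address features.* There are $N$ of them, forming a vector $\mathbf w$. Each has a label $\ell_j\in\Gamma$, and each label is used $N/m$ times. Put $a(\mathbf w)=\sum_jw_j\ell_j\in\Gamma$.
- *Counter features.* The remaining $n-N-3m\ge3N$ features form a vector $\mathbf z$. Split them into blocks $B_1,B_2,B_3$, each of size at least $N$. Let $s(\mathbf z)\in\mathbb Z_q^3$ list the number of ones in each block modulo $q$.

For a residue $r\in\mathbb Z_q^3$, define

$$\kappa(\mathbf z,\mathbf w,\mathbf u)=\begin{cases}\mathrm{mux}(\mathbf u^{a(\mathbf w)})&\text{if }s(\mathbf z)=r,\\ \mathrm{par}(\mathbf z)&\text{otherwise.}\end{cases}$$

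Since $q$ is even, $s(\mathbf z)$ determines $\mathrm{par}(\mathbf z)$. Let $p_r$ be the parity determined by $r$. Let $U$ be the indicator of $s(\mathbf z)=r$, and let $A_\alpha$ be the indicator of $a(\mathbf w)=\alpha$. Then

$$\kappa=\mathrm{par}(\mathbf z)+U(\mathbf z)\Big(\sum_{\alpha\in\Gamma}A_\alpha(\mathbf w)\,\mathrm{mux}(\mathbf u^\alpha)-p_r\Big).\tag{4}$$

A decision diagram can read $\mathbf z$ with $q^3\le n$ states per level, then $\mathbf w$ with $m\le n$ states per level, and then the selected triple. Its size is $O(n^2)$.

Call an instance *exposed* if $s(\mathbf z)-r$ is zero, or plus or minus a standard basis vector. Each instance is exposed for at most 7 of the $q^3$ choices of $r$. So we can fix $r$ with

$$P(\mathbf v\text{ is exposed})\le7\delta.\tag{5}$$

This completes the definition of $\kappa$, independently of the list $\mathcal L$. By Lemma 1, at an instance that is not exposed, the relevant features are exactly the counter features.

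**Scores for a distant baseline.** For nonzero $\gamma\in\Gamma$, let $W_\gamma$ be the set of address features $j$ with $\langle\gamma,\ell_j\rangle=1$. It has $N/2$ elements. Say that $\mathbf b$ is *far* from $\mathbf v$ if they differ in at least $N/8$ features of each of the $m+2$ sets $B_1,B_2,B_3$ and $W_\gamma$.

For a feature $i$ in triple $\alpha$, let $\sigma_{\mathbf b}(i)$ be its score for the three-bit classifier $\mathrm{mux}$, with $\mathbf v$ and $\mathbf b$ restricted to that triple.

**Lemma 3.** *Let $\mathbf b$ be far from $\mathbf v$. Then every counter feature $i$ has $|\mathsf{Sv}_{\mathbf b}(i)|\le219/N$, and every data feature $i$ has*

$$\Big|\mathsf{Sv}_{\mathbf b}(i)-\frac{\delta}{m}\,\sigma_{\mathbf b}(i)\Big|\le\frac{68}{N}.$$

*Proof.* We use the standard Fourier method for random walks on finite abelian groups [6]. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. If $|x|\le1/2$, then $|\sin\pi x|\ge2|x|$, and so

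$$|t+(1-t)e(x)|=\sqrt{1-4t(1-t)\sin^2\pi x}\ \le\ \exp\big(-8t(1-t)x^2\big).\tag{6}$$

Hence $|\mathbf E[e(xX^t_j)]|$ obeys the bound (6) if $v_j\ne b_j$, and equals 1 otherwise. Also, for $K>0$,

$$\int_0^1e^{-Kt(1-t)}\,dt\le2\int_0^\infty e^{-Kt/2}\,dt=\frac4K.\tag{7}$$

Let $\Theta=\mathbb Z^3\cap(-q/2,q/2]^3$, and let $|\theta|$ denote the Euclidean norm. For $h\ge1$, at most $24h^2+2\le26h^2$ points of $\Theta$ have maximum norm $h$. Summing over $1\le h\le q/2$ gives

$$\sum_{\theta\in\Theta\setminus\{0\}}|\theta|^{-2}\le13q.\tag{8}$$

For $\theta\in\Theta$, put $\psi_\theta(\mathbf z)=e(\langle\theta,s(\mathbf z)\rangle/q)$. This is a product with one factor per counter feature. Each block has at least $N/8$ features where $\mathbf v$ and $\mathbf b$ differ, and at least $N/16$ after any one feature is removed. So (6) gives, for each counter feature $i$,

$$|\mathbf E_t\psi_\theta|\le e^{-Nt(1-t)|\theta|^2/q^2},\qquad|\partial_i\psi_\theta(t)|\le2e^{-Nt(1-t)|\theta|^2/(2q^2)}.$$

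For $\theta\ne0$, (7) bounds the integrals of these quantities by $4q^2/(N|\theta|^2)$ and $16q^2/(N|\theta|^2)$, respectively.

Now $U=q^{-3}\sum_{\theta\in\Theta}e(-\langle\theta,r\rangle/q)\,\psi_\theta$, and the term for $\theta=0$ is the constant $\delta$. By (8),

$$\int_0^1|\mathbf E_tU-\delta|\,dt\le\frac{52}N,\qquad\int_0^1|\partial_iU(t)|\,dt\le\frac{208}N.\tag{9}$$

Moreover, $\mathrm{par}=(1-\psi_{\theta^*})/2$ for $\theta^*=(q/2,q/2,q/2)$. Hence

$$\int_0^1|\partial_i\mathrm{par}(t)|\,dt\le\frac{32}{3N}\le\frac{11}N.$$

The factor multiplying $U$ in (4) lies in $[-1,1]$ and does not depend on $\mathbf z$. So (3) gives $|\mathsf{Sv}_{\mathbf b}(i)|\le(11+208)/N$ for a counter feature.

For the address, we have

$$A_\alpha(\mathbf w)=\frac1m+\frac1m\sum_{\gamma\ne0}(-1)^{\langle\gamma,\alpha\rangle}\prod_{j\in W_\gamma}(-1)^{w_j}.$$

By (6) with $x=1/2$, the expectation of each product is at most $e^{-Nt(1-t)/4}$ in absolute value. By (7),

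$$\int_0^1|\mathbf E_tA_\alpha-1/m|\,dt\le16/N.\tag{10}$$

For a feature $i$ in triple $\alpha$, equation (4) and independence give

$$\partial_i\kappa(t)=\mathbf E_tU\cdot\mathbf E_tA_\alpha\cdot\partial_i\big[\mathrm{mux}(\mathbf u^\alpha)\big](t).$$

The last factor lies in $[-1,1]$ and integrates to $\sigma_{\mathbf b}(i)$. The product of the first two differs from $\delta/m$ by at most $|\mathbf E_tU-\delta|+|\mathbf E_tA_\alpha-1/m|$. So (9) and (10) give the bound $68/N$. ∎

**Handling the whole list.** Fix $\mathcal L$. For each $\mu\in\mathcal L$ and $\alpha\in\Gamma$, apply Lemma 2 to the marginal of $\mu$ on triple $\alpha$. This gives a *positive pattern* and a *negative pattern* in $\mathbb B^3$, which depend only on $\mu$ and $\alpha$. Call $\mathbf v$ *typical for $\mu$* if both of the following hold:

- (a) the baselines that are not far from $\mathbf v$ have $\mu$-probability at most $1/N$;
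- (b) at least $k$ triples of $\mathbf v$ equal their positive pattern, and at least $k$ equal their negative pattern.

First let $\mathbf v$ be uniform. Each of the $m+2\le2N$ sets in the definition of far has at least $N/2$ elements. By Hoeffding's inequality, a fixed $\mathbf b$ fails to be far from $\mathbf v$ with probability at most $2Ne^{-N/16}$. Averaging over $\mathbf b\sim\mu$ and applying Markov's inequality, (a) fails with probability at most $2N^2e^{-N/16}$.

Each count in (b) is binomial with parameters $m$ and $1/8$. By the Chernoff bound, it is at most $m/16$ with probability at most $e^{-m/64}\le e^{-4k}$. Since $m/16\ge k$, condition (b) fails with probability at most $2e^{-4k}$.

A union bound over $\mathcal L$ costs a factor $2^k$, and passing from the uniform distribution to $P$ costs another. We have $256k\le N\le2^k$. So the $P$-probability that $\mathbf v$ is not typical for some $\mu\in\mathcal L$ is at most

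$$4^k\big(2\cdot4^ke^{-16k}+2e^{-4k}\big)\le2^{-k}\le1/n.$$

Combining this with (5), the instance is unexposed and typical for every $\mu\in\mathcal L$, except with probability at most

$$56\delta_0+1/n\le C\lambda k/n.$$

Fix such an instance and any $\mu\in\mathcal L$. Average Lemma 3 over $\mathbf b\sim\mu$, using (a) and the trivial bound 1 on scores for the baselines that are not far. The relevant features are the counter features, so $M_\mu\le220/N$. For each data feature $i$,

$$\Big|\mathsf{Sv}^{\mathrm{int}}_\mu(i)-\frac\delta m\,\mathbf E_{\mathbf b\sim\mu}[\sigma_{\mathbf b}(i)]\Big|\le\frac{70}N.$$

By (b), at least $k$ data features have $\mathbf E_{\mathbf b\sim\mu}[\sigma_{\mathbf b}(i)]\ge1/8$. These features are irrelevant, and their scores are at least

$$\frac\delta{8m}-\frac{70}N\ \ge\ \frac{300\lambda-70}N\ >\ \frac{220\lambda}N\ \ge\ \lambda M_\mu.$$

In the same way, the negative patterns give $k$ irrelevant features with scores below $-\lambda M_\mu$. ∎

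For Banzhaf values, the integral in (3) is replaced by evaluation at $t=1/2$. Inequality (7) remains true, since $e^{-K/4}\le4/K$. Lemma 2 is unchanged, since $\partial_i\mathrm{mux}(t)$ is affine in $t$. The rest of the proof is the same.

### A.3 Proof of Theorem 2

**Part 1.** Let $\mathcal R$ be the set of features relevant for $\mathbf v$. If $\mathbf b$ agrees with $\mathbf v$ outside $\mathcal R$, then irrelevant features never affect the game, so they score zero. If $\mathbf b$ agrees with $\mathbf v$ on $\mathcal R$, then the game is constant, because $\mathcal R$ is a weak AXp.

So at least $\max(2^{|\mathcal R|},2^{n-|\mathcal R|})\ge2^{n/2}$ baselines are 0-sound at $\mathbf v$. A list of $\lceil n2^{n/2}\rceil$ independent uniform baselines misses all of them with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some list works for every instance.

**Part 2.** Split the features into a vector $\mathbf z$ of length $n_1=\lfloor n/2\rfloor$ and a vector $\mathbf u$ of length $n_2=\lceil n/2\rceil$. Given a labeling $\rho:\mathbb B^{n_1}\to\{0,1,\dots,n_2\}$, define

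$$\kappa(\mathbf z,\mathbf u)=\begin{cases}u_{\rho(\mathbf z)}&\text{if }\rho(\mathbf z)\ne0,\\ \mathrm{par}(\mathbf z)&\text{otherwise.}\end{cases}$$

Call an instance *exposed* if its $\mathbf z$-part, or a point at Hamming distance one from it, has a nonzero label. Put $d=\lceil6\log n\rceil$. For large $n$ there is a labeling such that:

- (i) every $d$-dimensional subcube of $\mathbb B^{n_1}$ contains every nonzero label;
- (ii) at most a $1/n$ fraction of the instances are exposed.

To see this, label the points independently, giving each nonzero label probability $n^{-4}$. There are at most $3^n$ subcubes, and those of dimension $d$ have at least $n^6$ points. So (i) fails with probability at most $n3^ne^{-n^2}$. The expected fraction of exposed instances is at most $(n_1+1)n_2n^{-4}\le n^{-2}$. So (ii) fails with probability at most $1/n$.

Fix such a labeling and an unexposed instance $\mathbf v=(\mathbf z,\mathbf u)$. By Lemma 1, all the features of $\mathbf u$ are irrelevant. For a baseline $\mathbf b=(\mathbf z',\mathbf u')$, let $Z^t$ be the $\mathbf z$-part of $X^t$. By (3), the score of feature $u_j$ is

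$$\mathsf{Sv}_{\mathbf b}(u_j)=(u_j-u'_j)\int_0^1\Pr[\rho(Z^t)=j]\,dt.$$

This is nonnegative for all $\mathbf b$ if $u_j=1$, and nonpositive for all $\mathbf b$ if $u_j=0$. So for every reference $\mu$,

$$\sum_j|\mathsf{Sv}^{\mathrm{int}}_\mu(u_j)|=\mathbf E_{\mathbf b\sim\mu}\Big[\sum_j|\mathsf{Sv}_{\mathbf b}(u_j)|\Big].\tag{11}$$

Say that $\mathbf b$ is *close* to $\mathbf v$ if $\mathbf u'=\mathbf u$, or if $\mathbf z'$ and $\mathbf z$ differ in fewer than $d$ positions.

Suppose that $\mathbf b$ is not close. Then $u_j\ne u'_j$ for some $j$, and $\mathbf z$ and $\mathbf z'$ differ in $D\ge d$ positions. Free $d$ of these positions in $\mathbf z$. By (i), the resulting subcube contains a point $\mathbf z^*$ with label $j$, at some distance $h\le d$ from $\mathbf z$. Therefore

$$|\mathsf{Sv}_{\mathbf b}(u_j)|\ge\int_0^1\Pr[Z^t=\mathbf z^*]\,dt=\int_0^1(1-t)^ht^{D-h}\,dt=\frac1{(D+1)\binom Dh}\ge n^{-(d+1)}.$$

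For $n\ge8$ we have $n^{d+2}\le2^{7\log^2n}$, and so $\varepsilon\le n^{-(d+1)}/2$. If $\mu$ is $\varepsilon$-sound at $\mathbf v$, then the left side of (11) is at most $\varepsilon$. Hence the baselines close to $\mathbf v$ have $\mu$-probability at least $1/2$.

A fixed baseline is close to at most a fraction

$$2^{-n_2}+n^d2^{-n_1}\le3n^d2^{-n/2}$$

of the instances. By Markov's inequality, the unexposed instances at which a given $\mu$ is $\varepsilon$-sound form at most a $6n^d2^{-n/2}$ fraction of $\mathbb B^n$.

The list has at most $2^{n/2}n^{-(d+2)}$ members. Counting also the exposed instances, it serves at most a fraction $6/n^2+1/n\le2/n$. ∎

### A.4 Proof of Theorem 3

Write $\mu=\nu_{c,\eta}$ and $\tau=\eta/\nu_{\min}$. Put $p(\mathcal S)=\mu(\kappa=c\mid\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S})$, so that

$$\phi^{\mathrm{cond}}=(1-c)+(2c-1)\,p.$$

If $\mathcal S$ is a weak AXp, then $p(\mathcal S)=1$. Otherwise the subcube $\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}$ contains a point of the other class. Before normalization, that point has weight at least $\nu_{\min}$, while class $c$ has total weight at most $\eta$. So $p(\mathcal S)\le\tau$.

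Thus $p-\phi_a$ takes values in $[0,\tau]$. Its marginal contributions, and hence its Shapley values, lie in $[-\tau,\tau]$. This proves the first claim.

The game $\phi_a$ is monotone. If $\phi_a(\mathcal S\cup\{i\})=1$ and $\phi_a(\mathcal S)=0$, then every AXp contained in $\mathcal S\cup\{i\}$ includes $i$. So $\mathsf{Sv}_a(i)=0$ for irrelevant $i$. If $i$ belongs to an AXp $\mathcal X$, then the term $\mathcal S=\mathcal X\setminus\{i\}$ in (1) gives $\mathsf{Sv}_a(i)\ge1/(n2^{n-1})$.

Now assume $\tau\le\varepsilon/(n2^{n+1})$. Every irrelevant feature has absolute score at most $\tau$. Every relevant feature has absolute score at least

$$\frac1{n2^{n-1}}-\tau\ \ge\ \frac3{n2^{n+1}}\ >\ \tau.$$

So $\mu$ separates. The absolute scores of the irrelevant features add up to at most $n\tau\le\varepsilon/4$. Since $\kappa$ is not constant, $\emptyset$ is not a weak AXp, and so

$$|c-\mathbf E_\mu[\kappa]|=1-p(\emptyset)\ge1-\tau\ge3/4.$$

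Hence $\mu$ is $\varepsilon$-sound. ∎

### A.5 Proof of Theorem 4

Complementing all the features exchanges the two classes, so we may assume $c=0$. Let $p=\mu(\kappa=1)$, which is positive because $\mu$ has full support.

Fix $i$, and consider the instance with $v_i=1$ and $v_j=v_l=0$, where $\{i,j,l\}=\{1,2,3\}$. Its only AXp is $\{j,l\}$, so $i$ is irrelevant. The marginal contributions of $i$ are as follows.

- For $\mathcal S=\emptyset$, it is $\mu(\kappa=1\mid x_i=1)-p$, with weight $1/3$.
- For $\mathcal S=\{j\}$, it is $\mu(\kappa=1\mid x_j=0,x_i=1)-\mu(\kappa=1\mid x_j=0)$. This is nonnegative, because $\kappa=0$ whenever $x_j=x_i=0$. The same holds for $\mathcal S=\{l\}$.
- For $\mathcal S=\{j,l\}$, it is zero.

Soundness therefore gives

$$\mu(\kappa=1\mid x_i=1)-p\ \le\ 3\,\mathsf{Sv}^{\mathrm{cond}}_\mu(i)\ \le\ 3\varepsilon p.$$

Multiplying by $\mu(x_i=1)\le1$ yields $\mathrm{Cov}_\mu(\kappa,x_i)\le3\varepsilon p$.

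The sum $T=x_1+x_2+x_3$ is at least 2 on class 1 and at most 1 on class 0. Hence

$$p(1-p)\ \le\ p(1-p)\big(\mathbf E_\mu[T\mid\kappa=1]-\mathbf E_\mu[T\mid\kappa=0]\big)\ =\ \mathrm{Cov}_\mu(\kappa,T)\ \le\ 9\varepsilon p.$$

So $\mu(\kappa=0)=1-p\le9\varepsilon$. A reference that is $\varepsilon$-sound on both classes must then satisfy $1\le18\varepsilon$. ∎
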